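# Practical prescribed-time convergence of a sampled scalar system: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haimovich, Aldana-López, Seeber and Gómez-Gutiérrez showed that a sampled fixed-time feedback brings an uncertain scalar system into any prescribed ball by a prescribed deadline. This requires a known continuous bound on the drift, known positive bounds on the input gain, and a sampling period chosen from a bound on the initial state. Their proof uses differential inclusions and Filippov's continuous-dependence theorem. This paper derives the result, under the same hypotheses, from one scalar differential inequality. The argument also yields a formula for the sampling period and covers nonuniform sampling and the times between samples. Short proofs are given as well for their linear design and for their impossibility results, in which the uncertainty reacts to the samples. Their auxiliary relay law is shown to keep the open target ball invariant, and the closed ball under a well-posedness assumption that cannot be dropped.

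## 1. Introduction

Feedback gains that grow without bound can regulate a highly uncertain system at a time fixed in advance (Song et al., 2017). A digital controller, however, holds its output between measurements. Haimovich et al. (2022), cited below as H22, studied what survives of prescribed-time convergence in that setting for a scalar system. They showed that the input gain needs an upper bound and that the drift needs a known one. They then proved that, with such bounds, any ball around the origin can be reached by the deadline if the sampling period may depend on the size of the initial state. All results in H22 are labeled as lemmas. The solvability result (H22, Lemma 5) is regarded here as the main one.

The original proof embeds the sampled loop in a differential inclusion and establishes fixed-time convergence for an auxiliary continuous-time inclusion. It then compares the two through an enlarged inclusion and a continuous-dependence theorem of Filippov (1988). A separate argument handles the samples after the deadline. No value for the sampling period is obtained. No other proof of this result is known to the author.

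Estimating the decrease of a Lyapunov function directly along finely sampled trajectories is a classical technique, see e.g. Clarke et al. (1997), and it is the one followed here. The closest later work appears to be that of Ovalle et al. (2025), who give direct intersample estimates for a scalar system with a barrier-function controller and a constant disturbance bound. They also prove an impossibility result, in which the size of the disturbance depends on the control action. No result of these works is used in the proofs below.

This paper makes three simplifications. First, the main result is proved in full from a single inequality (Lemma 7). Stopping at a ball instead of the origin leaves some time unused, and this margin absorbs the whole error caused by holding the input. Boundedness, arrival by the deadline and invariance afterwards all follow at once. Second, the linear design of H22 is verified, with its original constants, by a convex-combination estimate (Lemma 10). The estimate shows that the linear law keeps the state in the ball by itself, so the switch to a relay law is unnecessary. Third, the two impossibility results concerning the drift are deduced from one construction on a single sampling interval (Lemma 2).

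Two secondary statements of H22 need a qualification. The drift in its Lemma 2 must be understood as reacting to the samples, as it does in the original proof (Example 1). The invariance of the closed ball under the relay law can fail if solutions are not unique (Example 2). Neither point affects the main result.

**Notation:** For sampling instants $t_0<t_1<\cdots$, write $\Delta_k:=t_{k+1}-t_k$ and $x_k:=x(t_k)$. The convention $\operatorname{sign}(0)=0$ is used. A solution is a locally absolutely continuous function that satisfies the differential equation almost everywhere. Uniqueness is assumed only where stated, and estimates hold for every solution wherever it is defined. In particular, the upper bounds in Section 3 exclude finite escape.

## 2. Limits to Robustness under Sampling

The system under study is

$$
\dot x=f(x,t)+b(x,t)u,\qquad u(t)=\bar u_k\quad\text{for }t\in[t_k,t_{k+1}), \tag{1}
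$$

with $x\in\mathbb R$ and $t_0\ge0$. In this section, $\bar u_k$ may depend arbitrarily on the states observed up to $t_k$, the assumed bounds and the sampling sequence. The uncertainty allowed in continuous time by Song et al. (2017) is the following.

**Assumption 1.** There are a constant $\underline b>0$, a known continuous $\psi:\mathbb R\to\mathbb R_{\ge0}$, and a positive, measurable, bounded function $d$ whose bound is unknown, such that $b(x,t)\ge\underline b$ and $|f(x,t)|\le d(t)\psi(x)$ for all $x$ and $t$.

### 2.1 Input gain without an upper bound

The first obstruction is Lemma 1 of H22. Its original proof is already elementary and is recalled in condensed form for completeness.

**Lemma 1.** Let $\{t_k\}_{k=0}^N$, with $N\le\infty$, end at or converge to $t_0+T$. For every controller and every $x_0$, there are $f$ and $b$ satisfying Assumption 1 for which:

a) the sequence $|x_k|$ is nondecreasing;

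b) $|x_k|\to\infty$ if infinitely many $\bar u_k$ are nonzero;

c) $|x_k|\to\infty$ and $b\le\bar b$, if $N=\infty$, $x_0\ne0$ and $|\bar u_k|\ge c|x_k|/(\bar b\Delta_k)$ for all $k$, where $c>2$ and $\bar b\ge\underline b$ are constants.

**Proof.** Fix $c>2$, using the given value in case c), and let $f\equiv0$. On the intervals with $\bar u_k\ne0$, set $b=\max\{\underline b,\ c|x_k|/(|\bar u_k|\Delta_k)\}$. Set $b=\underline b$ at all other times. A zero action leaves the state unchanged. A nonzero action moves it by a positive distance of at least $c|x_k|$, so that $x_{k+1}\ne0$ and $|x_{k+1}|\ge(c-1)|x_k|$. This gives a) and b). In case c), every action is nonzero by a), and $b\le\bar b$ by construction. ∎

### 2.2 Drift without a known bound

From now on, suppose that

$$
0<\underline b\le b(x,t)\le\bar b,\qquad \beta:=\bar b/\underline b. \tag{2}
$$

A large held input overshoots the origin, and a small one can be overpowered by the drift. H22 uses this dichotomy in its Lemmas 2 and 4, with a linear drift in the former and a constant drift in the latter. A constant drift, truncated to respect its bound, serves both purposes and avoids solving a differential equation.

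**Lemma 2.** Let $c\ge1$, $\gamma:=c+(1+c)\beta$ and $x_k\ne0$. Let $p:\mathbb R\to\mathbb R_{\ge0}$ be continuous, with $p(x)\ge\gamma|x|/\Delta_k$ for $|x|\ge|x_k|$. Put $v:=|x_k|/\Delta_k$ and define, for $t\in[t_k,t_{k+1})$,

$$
f(x,t)=\begin{cases}0&\text{if }\underline b|\bar u_k|\ge(1+c)v,\\ \operatorname{sign}(x_k)\min\{p(x),\gamma v\}&\text{otherwise.}\end{cases} \tag{3}
$$

Then $|f|\le p$, and $|x_{k+1}|\ge c|x_k|$ for every $b$ satisfying (2).

**Proof.** The bound $|f|\le p$ is immediate. In the first case of (3), $|x_{k+1}-x_k|\ge(1+c)|x_k|$, which suffices. In the second, assume by symmetry that $x_k>0$. Since $|b\bar u_k|\le(1+c)\beta v$, one has $\dot x\ge cv$ wherever $x\ge x_k$. By continuity of $p$, also $\dot x>0$ slightly below $x_k$. The state therefore never drops below $x_k$, and $x_{k+1}\ge x_k+cv\Delta_k\ge cx_k$. ∎

Lemma 2 of H22 now follows by iteration.

**Lemma 3.** Fix $t_0<\cdots<t_N=t_0+T$ and $\varepsilon,M>0$. Let $\psi:\mathbb R\to\mathbb R_{\ge0}$ be continuous, with $a:=\inf_{|x|\ge\varepsilon}\psi(x)/|x|>0$. There are a constant $D$ and a rule that selects $f$ on $[t_k,t_{k+1})$ from $x_k$ and $\bar u_k$, always with $|f|\le D\psi$, such that $|x_0|\ge\varepsilon$ implies $|x_N|\ge M$ for every controller and every $b$ satisfying (2).

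**Proof.** Use (3) with $c=\max\{1,M/\varepsilon\}$, $D=\gamma/(a\min_k\Delta_k)$ and $p=D\psi$. Lemma 2 applies whenever $|x_k|\ge\varepsilon$. Induction gives $|x_N|\ge c^N\varepsilon\ge M$. ∎

**Remark 4.** The statement in H22 names $f$ before $x_0$ and $b$, but its proof selects the drift on each interval from $\bar u_k/x_k$. Lemma 3 makes that dependence explicit. The bound $D$ is independent of the controller and the trajectory. A single locally Lipschitz drift need not work for all initial states, as the next example shows.

**Example 1.** Take $N=T=1$, $b\equiv1$, $\psi(x)=|x|$ and $\bar u_0=-(x_0-\varepsilon)^2$. Fix any $D$ and any $f$ with $|f|\le D|x|$ that is measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$. Then $x_1$ depends continuously on $x_0$. For $x_0=\varepsilon$, one has $x_1\ge\varepsilon e^{-D}>0$. If $x_0>\varepsilon$ is so large that $(x_0-\varepsilon)^2>(D+1)x_0$, then $\dot x<-x_0$ wherever $|x|\le x_0$, so $x_1<0$. Hence $x_1=0$ for some $x_0>\varepsilon$. △

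These obstructions lead to the standing assumption of H22 for control design.

**Assumption 2.** The bounds (2) hold, and $|f(x,t)|\le\psi(x)$ for all $x$ and $t$, where $\psi:\mathbb R\to\mathbb R_{\ge0}$ is known and continuous.

## 3. Sampled Control Design

### 3.1 Reaching a ball by the deadline

The objective proposed in H22 can be stated as follows.

**Problem 5.** Given $\varepsilon,T>0$ and $t_0\ge0$, find a feedback $\bar u_k=\alpha(x_k,t_k)$ and a causal rule for the sampling instants with the following property. For each initial state there is a finite $N$, with $t_N=t_0+T$, such that every trajectory satisfies $|x_\ell|\le\varepsilon$ for some $\ell\le N$.

In general, no single sampling period serves all initial states (H22, Lemma 4; see Levant, 2013, for a related limitation of Euler discretization). This is another consequence of Lemma 2.

**Lemma 6.** Let $b\equiv1$, $\Delta_k\equiv\Delta$ and $c\ge1$. Let $\psi:\mathbb R\to\mathbb R_{\ge0}$ be continuous, with $\psi(x)/|x|\to\infty$ as $|x|\to\infty$. There is $M>0$ such that, for every $\alpha$ and $x_0$, some $f$ with $|f|\le\psi$ makes $|x_{k+1}|\ge c|x_k|$ whenever $|x_k|\ge M$.

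**Proof.** Choose $M$ so that $\psi(x)\ge(1+2c)|x|/\Delta$ for $|x|\ge M$. Define $f$ interval by interval, using (3) with $\underline b=\bar b=1$ and $p=\psi$ when $|x_k|\ge M$, and $f=0$ at all other times. Lemma 2 gives the claim. ∎

The main result states that a period adapted to the size of the initial state does solve Problem 5. Its proof is independent of the preceding lemmas.

**Lemma 7 (main result).** Let (1) satisfy Assumption 2. Let $\phi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be continuous and strictly increasing, with $\phi(0)=0$ and $\int_0^\infty dz/\phi(z)=T$. Apply

$$
\bar u_k=-\underline b^{-1}g(x_k)\operatorname{sign}(x_k),\qquad g(x):=\psi(x)+\phi(|x|). \tag{4}
$$

For all $\varepsilon,M>0$ there is $\Delta^*>0$ with the following property. If $t_k\to\infty$ and $\Delta_k\le\Delta^*$ for all $k$, then along every solution with $|x_0|\le M$ the function $\max\{|x(t)|,\varepsilon\}$ is nonincreasing, and

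$$
|x(t)|\le\varepsilon\qquad\text{for all }t\ge t_0+T.
$$

**Remark 8.** For $t_k=t_0+k\Delta$ with $\Delta\le\Delta^*$, this gives $|x_k|\le\varepsilon$ for all $k\ge T/\Delta$, which is Lemma 5 of H22. Problem 5 is solved by taking $M\ge|x_0|$, $N=\lceil T/\Delta^*\rceil$ and $\Delta=T/N$.

**Remark 9.** The proof uses the following fact from calculus. If $w$ is absolutely continuous and $\dot w\le0$ at almost every time at which $w>\varepsilon$, then $\max\{w,\varepsilon\}$ is nonincreasing. Indeed, if $w(t)>m:=\max\{w(s),\varepsilon\}$ for some $s<t$, integrating from the last time in $[s,t]$ at which $w=m$ gives a contradiction.

**Proof of Lemma 7.** Enlarge $M$ if necessary so that $M>\varepsilon$, and set

$$
I:=[-2M,2M],\qquad \theta:=\frac1T\int_\varepsilon^M\frac{dz}{\phi(z)}\in(0,1).
$$

By uniform continuity, choose $\delta\in(0,\varepsilon]$ such that

$$
|g(y)-g(z)|\le(1-\theta)\phi(\varepsilon)\qquad\text{for }y,z\in I,\ |y-z|\le\delta, \tag{5}
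$$

and define

$$
\Delta^*:=\frac{\delta}{(1+\beta)\max_I g}. \tag{6}
$$

Consider any interval $[t_0,\tau]$ on which $x$ stays in $I$. There $|\dot x|\le(1+\beta)\max_I g$, so $x(t)$ is within $\delta$ of the latest sample $x_k$. Whenever $|x(t)|>\varepsilon$, the two therefore have the same sign. At almost every such time, (4), (5) and $\phi(\varepsilon)\le\phi(|x|)$ give

$$
\frac{d}{dt}|x|\le\psi(x)-g(x_k)=-\phi(|x|)+g(x)-g(x_k)\le-\theta\,\phi(|x|). \tag{7}
$$

Thus $V:=\max\{|x|,\varepsilon\}$ is nonincreasing on $[t_0,\tau]$, and $|x(\tau)|\le M$. Consequently there is no first time at which $|x|=2M$, and these conclusions hold for every $\tau$.

If $V(t_0+T)>\varepsilon$, then (7) holds almost everywhere on $[t_0,t_0+T]$. Dividing by $\phi(|x|)$ and integrating yields

$$
\theta T\le\int_{V(t_0+T)}^{V(t_0)}\frac{dz}{\phi(z)}<\int_\varepsilon^M\frac{dz}{\phi(z)}=\theta T,
$$

a contradiction. Hence $V(t)=\varepsilon$ for all $t\ge t_0+T$. ∎

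### 3.2 Linear feedback with a constant period

H22 also solves Problem 5 by linear feedback, with a gain and a period that depend on a bound $M$ for $|x_0|$. If $M\le\varepsilon$, the objective is already met at $\ell=0$, so let $M>\varepsilon$. Define

$$
\bar\psi_r:=\max_{|x|\le r}\psi(x),\qquad \rho:=\frac{\bar b-\underline b}{\bar b+\underline b},
$$

and note that $\bar\psi_r$ is continuous in $r$. The conditions and the gain below are those of Lemma 8 in H22, rearranged.

**Lemma 10.** Let (1) satisfy Assumption 2, and let $M>\varepsilon>0$ and $\rho<\lambda<1$. Let $t_k=t_0+k\Delta$, where $\Delta=T/N$ and the positive integer $N$ is so large that

$$
\Delta\bar\psi_M\le(\lambda-\rho)\varepsilon,\qquad \lambda^NM\le\varepsilon. \tag{8}
$$

Under the feedback

$$
\bar u_k=-Kx_k,\qquad K=\frac1{\underline b}\left(\frac{1-\lambda}{\Delta}+\frac{\bar\psi_M}{\varepsilon}\right),
$$

every solution with $|x_0|\le M$ remains in $[-M,M]$ and satisfies $|x(t)|\le\varepsilon$ for all $t\ge t_0+T$.

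**Proof.** Put $\mu:=\lambda-\Delta\bar\psi_M/\varepsilon\in[\rho,\lambda]$. Then $K\Delta\underline b=1-\mu$, and $K\Delta\bar b=\beta(1-\mu)\le1+\mu$ because $\mu\ge\rho$. Hence $|1-K\Delta b|\le\mu$. For $t=t_k+s\Delta$ with $s\in[0,1]$,

$$
x(t)=(1-s)x_k+\frac1\Delta\int_{t_k}^t\big[(1-K\Delta b)x_k+\Delta f\big]\,d\tau,
$$

where $f$ and $b$ are evaluated along the solution. If $|x|\le r$ on $[t_k,t]$, it follows that

$$
|x(t)|\le(1-s)|x_k|+s\big(\mu|x_k|+\Delta\bar\psi_r\big). \tag{9}
$$

Suppose that $|x_k|\le M$. Since $\mu M+\Delta\bar\psi_M=\mu M+(\lambda-\mu)\varepsilon<M$, some $r>M$ satisfies $\mu M+\Delta\bar\psi_r\le M$. By (9), $|x(t)|\le M$ up to and including the first time in $[t_k,t_{k+1}]$ at which $|x|=r$. No such time can therefore exist, and $|x|\le M$ on the whole interval. Now (9) applies with $r=M$ and gives

$$
|x(t)|\le(1-s)|x_k|+s\lambda\max\{|x_k|,\varepsilon\}. \tag{10}
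$$

Induction with $s=1$ yields $|x_k|\le\max\{\lambda^kM,\varepsilon\}$ for all $k$. By (8), $|x_k|\le\varepsilon$ for $k\ge N$, and (10) extends this bound to the times between samples. ∎

The last part of Lemma 8 in H22 offers a relay law to keep the state in the ball. Lemma 10 makes that law unnecessary, but it is also quickly analyzed.

**Lemma 11.** Let (1) satisfy Assumption 2, let $\varepsilon>0$ and $(1+\beta)\bar\psi_\varepsilon\Delta_k\le\varepsilon$, and apply $\bar u_k=-\underline b^{-1}\bar\psi_\varepsilon\operatorname{sign}(x_k)$.

a) If $|x_k|<\varepsilon$, then $|x(t)|<\varepsilon$ on $[t_k,t_{k+1}]$.

b) Suppose also that $f$ and $b$ are continuous in $x$ and measurable in $t$, and that solutions under constant inputs are unique forward in time. If $|x_k|\le\varepsilon$, then $|x(t)|\le\varepsilon$ on $[t_k,t_{k+1}]$.

**Proof.** By symmetry, let $x_k\ge0$. As long as $|x|\le\varepsilon$, the following bounds hold. If $x_k=0$, then $|x(t)|\le\bar\psi_\varepsilon\Delta_k\le\varepsilon/2$. If $x_k>0$, then

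$$
-\varepsilon/\Delta_k\le\dot x\le0,\qquad\text{so that}\qquad x(t)\in[x_k-\varepsilon,x_k]. \tag{11}
$$

For $x_k<\varepsilon$, these bounds prevent $|x|$ from reaching $\varepsilon$, which proves a).

For $x_k=\varepsilon$, replace the argument $x$ of $f$ and $b$ by its projection onto $[-\varepsilon,\varepsilon]$. The resulting right-hand side is bounded, continuous in $x$ and measurable in $t$, so Carathéodory's existence theorem provides a solution on $[t_k,t_{k+1}]$. That solution obeys (11) throughout and stays in $[0,\varepsilon]$. It therefore solves the original equation, and uniqueness gives b). ∎

**Example 2.** Uniqueness cannot be omitted from b). Take $b\equiv\underline b=\bar b=1$ and

$$
f(x,t)=\psi(x)=1+2\sqrt{\max\{|x|-\varepsilon,0\}}.
$$

At $x_k=\varepsilon$ the relay applies $\bar u_k=-1$. The function $x(t)=\varepsilon+(t-t_k)^2$ is then a solution, and it leaves the closed ball however small the period is. △

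## 4. Conclusions

For a scalar system with known bounds on the drift, the input gain and the initial state, reaching a prescribed ball by a deadline under fast sampling follows from the single inequality (7). Holding the input reduces the guaranteed rate of decrease by a factor $\theta$, and the time saved by stopping at the ball compensates for this loss. No auxiliary system or continuous-dependence theorem is needed, and (6) gives an admissible period in terms of a bound and a modulus of continuity of $g$. The linear design and the obstructions due to the drift reduce in a similar way to estimates on one sampling interval. The period (6) is not claimed to be the largest possible, and higher-order systems have not been considered.
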